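# Error Ratios in Kernel Prediction: The Time Needed to Lose Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing the training data makes kernel regression fast and preserves its minimax rate. In experiments, however, a fast method is judged by its *error ratio*: how its error compares with that of the vanilla kernel estimate on the same problem. We ask how much prediction time is needed to keep the ratio of excess risks near 1 on *every* distribution.

For $n$ samples from a metric space of doubling dimension $d$, the threshold for the average time per query is

$$T_*=n^{\frac34-\frac{\gamma}{d+\gamma}}\qquad(d\ge 3\gamma).$$

Here $\gamma=0$ for the box kernel, $\gamma=1$ for the triangular and Epanechnikov kernels, and $\gamma=2$ for the biweight kernel. Above the threshold, a relabeled and randomly corrected quantization attains ratio $1+o(1)$, with no smoothness assumption on the regression function and no regularity assumption on the marginal. Below it, every predictor that accesses the query through distances has unbounded ratio, whatever its preprocessing. Between $\sqrt n$ and $T_*$ we determine the whole tradeoff up to constants. Classification behaves differently: matching the box-kernel classifier takes linear time.

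## 1. Introduction

A kernel prediction at $x$ averages the labels of the training points within distance $h$ of $x$, and there can be very many such points. Kpotufe and Verma (2017) showed that the data can be replaced by an $\alpha h$-net whose centers carry counts and label averages. For fixed $\alpha$, this *Netting* procedure predicts in logarithmic time and attains the minimax rate for Lipschitz regression.

Their theorem compares two worst-case bounds. Their experiments (Table 2 of that paper) compare the actual errors of the two methods on each dataset. These comparisons can disagree. On a favorable distribution, the vanilla estimate is far more accurate than its worst-case bound, and a minimax guarantee allows the fast method to give up all of this advantage.

We therefore ask for a guarantee on the ratio itself:

> How fast can a predictor be if, on every distribution, its excess risk must be nearly that of the vanilla kernel estimate?

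It is not clear that any speedup is possible. The vanilla risk can be of order $1/n$, and plain subsampling reaches that precision only with order $n$ points.

A speedup comes from a constraint that accuracy places on the problem. Kernel weights are symmetric, and this forces the regression function to vary little within a typical range whenever the vanilla estimate is accurate. So the problems that demand the most precision are also the easiest to subsample, once the labels are denoised. Balancing the two effects gives the exponent $3/4$. Quantization saves a further power of $n$, determined by how the kernel vanishes at the edge of its support. We show that both exponents are optimal among all predictors.

Section 2 reviews earlier work. Section 3 states and explains the results, and Section 4 gives the procedure. The proofs are in the appendices.

## 2. Related Work

### 2.1 Guarantees on Rates

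Netting originates in Kpotufe (2009). Xue and Kpotufe (2018) relabel a subsample with $k$-NN estimates and recover the $k$-NN rate from 1-NN queries. We borrow from them the idea of denoising before subsampling. Gong et al. (2024) thin the data to predict in time $O(\sqrt n)$, with risk $n^{-s/(s+d)}$ up to logarithms for $s$-Hölder functions. Zheng and Phillips (2017) give Euclidean coresets with additive error guarantees. None of these results bounds the ratio to the vanilla risk on a given distribution.

### 2.2 Guarantees on Ratios, and Techniques

The closest guarantees in form concern kernel *ridge* regression. Bach (2013) and Alaoui and Mahoney (2015) obtain a $1+\varepsilon$ ratio of fixed-design risks from low-rank approximations. Their arguments need a positive definite kernel, and the rank they require grows with the effective dimension of the problem. We know of no earlier distribution-free ratio guarantee, or lower bound, for kernel smoothing.

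Several of our tools are classical:

- Combining a spatial partition with random sampling goes back at least to Haber (1966). See Lee and Gray (2008) for kernel sums and Leluc et al. (2023) for metric spaces.
- Adding smoothed residuals back to a fit is in the spirit of Tukey's (1977) twicing.
- Lemma 7 is a covering argument of the kind used in Györfi et al. (2002).
- Lemma 11 is the usual identity for the Dirichlet form of a weighted graph.

Our lower bounds use the black-box model of proximity search. Hiding information in small perturbations of distances is a known device there (Krauthgamer and Lee, 2005; Har-Peled and Mendel, 2006). A predictor need not search, however, so lower bounds for search do not apply to it.

## 3. Overview of Theoretical Results

### 3.1 Preliminaries

#### 3.1.1 Inputs and Outputs

The training pairs $(X_i,Y_i)_{i=1}^n$ and the query pair $(X,Y)$ are i.i.d., with $n\ge2$. The inputs lie in a metric space $(\mathcal X,\rho)$ and have marginal $\mu$. Let $f(x)=\mathbb E[Y\mid X=x]$.

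**Definition 1** *The space has* doubling dimension *at most $d$ if each closed ball $B(x,r)$ is covered by $2^d$ balls of radius $r/2$. An* $r$-net *of a set is a subset whose points are more than $r$ apart and whose $r$-balls cover the set.*

**Assumption 1** *The doubling dimension is at most $d$, $|f|\le1$, and $0<\sigma_0^2\le\operatorname{Var}(Y\mid X)\le\sigma_1^2$.*

An *instance* is a space and a distribution satisfying Assumption 1.

#### 3.1.2 Kernels and Risk

A kernel is a nonincreasing function $K:[0,\infty)\to[0,1]$ with $K(1/2)>0$ and $K(u)=0$ for $u>1$.

**Definition 2** *The kernel has* edge exponent *$\gamma\in[0,2]$ if, for some $C_K$,*

$$\big(\sqrt{K(u)}-\sqrt{K(v)}\big)^2\le C_K|u-v|^\gamma\quad(u\neq v),\qquad K(1-t)\ge t^\gamma/C_K\quad(0<t\le1).\tag{1}$$

Our upper bounds use only the first condition, which every kernel satisfies with $\gamma=0$.

Fix any $h>0$. Put $K_j(x)=K(\rho(x,X_j)/h)$ and $D(x)=\sum_jK_j(x)$. The vanilla estimate is

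$$f_n(x)=\frac{1}{D(x)}\sum_jK_j(x)Y_j,$$

or the average of all labels if $D(x)=0$. For a predictor $F$, let $R(F)=\mathbb E(F(X)-f(X))^2$, and write $R_n=R(f_n)$. The *error ratio* of $F$ is $R(F)/R_n$. A bound of $1+\varepsilon$ on this ratio implies the same bound for total mean squared errors.

The weights of $f_n$ sum to 1, so their squares sum to at least $1/n$. Hence

$$R_n\ge\sigma_0^2/n.\tag{2}$$

#### 3.1.3 Prediction Time

As in Kpotufe and Verma (2017), the space is seen only through the data. A predictor preprocesses the labels and the pairwise training distances. It then adaptively evaluates distances from the query to training points.

Time is averaged over the sample, the query and the predictor's randomness. Upper bounds charge unit cost for distances, kernel values, arithmetic and random draws. Lower bounds charge for distances only.

Constants $c,C>0$ depend only on $d,K,\sigma_0,\sigma_1$. Throughout,

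$$\beta=\gamma/d\le\tfrac13,\qquad T_*=n^{\frac34-\frac{\gamma}{d+\gamma}},\qquad\text{so that}\quad T_*^{1+\beta}=n^{(3-\beta)/4}\ \text{ and }\ T_*\ge\sqrt n.$$

### 3.2 Results and Key Insights on Error Ratios

#### 3.2.1 Main Results

Our predictor has one knob $L$, its time budget.

**Theorem 3** *Let $d\ge\max(1,3\gamma)$, $h>0$ and $L\ge2$. On every instance, the predictor $F$ of Section 4 satisfies the following.*

1. Accuracy: *with $\nu=\log_2n+n\sup_x\mu(B(x,h))$,*

$$\sqrt{R(F)}\le(1+CL^{-1/6})\sqrt{R_n}+C\left(\frac{\nu R_n^{3/2}}{L^2}\right)^{(1+\beta)/4}.\tag{3}$$

   *In particular,*

$$\frac{R(F)}{R_n}\le\Big(1+CL^{-1/6}+C(T_*/L)^{(1+\beta)/2}\Big)^2.\tag{4}$$

2. Time: *the expected prediction time is at most $C(\log n+L)$, and the storage is at most $Cn\log n$.*

The theorem holds for each bandwidth, including the best one for the instance. Bound (3) also covers small ranges. If $R_n\ge c/\nu$, as happens for a nearly uniform marginal, then $n$ can be replaced by the range size $\nu$ in $T_*$.

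**Theorem 4** *Let $d\ge\max(2,3\gamma)$ be an integer, let $n$ be sufficiently large, and let $1\le T\le T_*$. Consider instances of diameter at most $3/2$ with labels $\pm1$ and $|f|\le1/2$, and take $h=1$. If $F$ makes at most $T$ distance evaluations in expectation on each of them, then on one of them*

$$\frac{R(F)}{R_n}\ge c\,\frac{T_*^{1+\beta}}{T\,\max(T,\sqrt n)^{\beta}}.\tag{5}$$

*Moreover:*

1. *The same conclusion holds if $F$ instead makes at most $n^{1/4}T$ evaluations on every query.*
2. *If $d\ge4$ and $T\ge n^{2/5}$, the theorem holds within the subclass where $f$ is 1-Lipschitz.*

Together, the theorems give the following picture for the best ratio that can be guaranteed in time $T$.

| Time | Best guaranteed error ratio |
|---|---|
| $T/T_*\to\infty$ | at most $1+o(1)$ |
| $\sqrt n\le T\le T_*$ | $\Theta\big((T_*/T)^{1+\gamma/d}\big)$ |
| $T/T_*\to0$ | tends to infinity |

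In particular, for $d\ge4$, any predictor with logarithmic time has ratio at least $cn^{1/10}$ on some Lipschitz instance. This includes Netting with fixed $\alpha$.

Item 1 explains why we average the time over queries. For the box kernel, a cap that applies to every query would have to be linear in $n$.

For minimax rates, classification inherits its guarantees from regression. For ratios it does not. With labels $\pm1$, the excess 0-1 risk of a classifier is $R_{0,1}(F)=\mathbb E\big[|f(X)|\,\mathbb 1\{F(X)\ne\operatorname{sign}f(X)\}\big]$.

**Theorem 5** *Take the box kernel $K(u)=\mathbb 1\{u\le1\}$, the instances of Theorem 4, and $1\le T\le n$. If a classifier $F$ makes at most $T$ distance evaluations in expectation on each instance, then on one of them*

$$R_{0,1}(F)>c\,(n/T)^{2/3}\,R_{0,1}(\operatorname{sign}f_n).$$

#### 3.2.2 Keeping the Ratio Near One

We outline the argument for the box kernel.

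A query with fewer than $L$ close neighbors can be answered exactly. Such a query may be expensive, but in a doubling space these queries cost $O(L)$ on average.

For the remaining queries, suppose the labels were noiseless, and subsample so as to keep about $L$ close neighbors. This adds squared error of about $\Gamma/L\le D\Gamma/L^2$, where $\Gamma(x)$ is the mean squared variation of $f$ over the range of $x$. Symmetry of the weights gives

$$\mathbb E[D\Gamma]\lesssim n\sqrt{R_n}.$$

The added error is therefore negligible once $L^2\gg n/\sqrt{R_n}$. By (2), $L\gg n^{3/4}$ suffices.

Two further steps are needed. First, denoising the labels and then averaging smooths the data twice, which can increase the bias by a constant factor. We avoid this by restoring the part of the residual that kernel averaging can detect. Second, when $\gamma>0$, Netting already computes most of each weight, and only the remainder has to be sampled. This needs a value of $\alpha$ that depends on the query.

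#### 3.2.3 Why Less Time Does Not Suffice

Place a light cluster of mass $w$ between two heavy clusters with opposite values of $f$. Each light point has its own small random set of heavy points just inside its range, and $f$ at that point is their kernel average. The vanilla estimate finds these points by looking at everything. A fast predictor cannot find them for a light point it has never seen.

The light cluster also biases the vanilla estimate on the heavy clusters, by about $w^2$. So the vanilla risk stays of order $1/n$ as long as $w^4\lesssim1/n$. For the box kernel, a fraction $w=n^{-1/4}$ of the queries can thus be made to cost order $n$ each.

## 4. Detailed Description of the Procedure

### 4.1 Relabeling the Data

For a training index $j$, let $D_j=\sum_{l\ne j}K_l(X_j)$. Let $p_j$ be the weight vector of the vanilla estimate at $X_j$ computed without point $j$. Thus $p_{jj}=0$ and $p_{jl}=K_l(X_j)/D_j$ for $l\neq j$, or $p_j$ is uniform on the other points if $D_j=0$. Define $\varphi(t)=\min\{1,(t/L-1)_+\}$.

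> **Algorithm 1: Relabeling**
>
> 1. Set $G_j=\langle p_j,Y\rangle$ and $V=\sum_j\|p_j\|^2$.
> 2. Set $A=\sum_j\varphi(D_j)\,p_jp_j^\top$, $\lambda=L^{-1/3}$ and $M=A(A+\lambda I)^{-1}$.
> 3. Return $V$ and the new labels $g=G+M(Y-G)$.

Write $\bar g(x)=\sum_jK_j(x)g_j/D(x)$. Our target is the *exact relabeled prediction*

$$F^\circ(x)=\big(1-\varphi(D(x))\big)f_n(x)+\varphi(D(x))\,\bar g(x),$$

where the second term is 0 if $D(x)=0$.

### 4.2 Prediction Procedure

Build an $(h/32)$-net $Q$ of the training inputs. For each $q\in Q$, define:

- $S_q$, the training points within $4h$ of $q$, and $k_q=|S_q|$;
- $m_q$, the number of training points within $h/4$ of $q$;
- the local budget

$$t_q=\frac L{m_q}\Big(k_q+k_q^{\,a}(n/V)^{1-a}\Big),\qquad a=\frac1{1+\beta}.$$

For each power of two $\alpha\in[1/(32n),1/16]$, store an $\alpha h$-net of $S_q$. Assign each $j\in S_q$ to its nearest center $z(j)$, and store at each center the count and the sum of the labels $g_j$ assigned to it.

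We use the following search structure on $Q$.

**Lemma 6 (Har-Peled and Mendel, 2006, Theorem 4.4)** *A set of $m\ge2$ points in a space of doubling dimension $d$ can be stored in space $2^{O(d)}m$ so that a 2-approximate nearest neighbor of any query is found in time $2^{O(d)}\log m$.*

> **Algorithm 2: Prediction $F(x)$**
>
> 1. Find a 2-approximate nearest neighbor $q\in Q$ of $x$. If $\rho(x,q)>3h$, return the average of the $Y_j$.
> 2. If $\rho(x,q)>h/8$, or $m_q<2L/K(1/2)$, or $t_q\ge k_q$, scan $S_q$ and return $F^\circ(x)$.
> 3. Otherwise, let $\alpha$ be the largest power of two that is at most $t_q^{-1/d}/16$, and let $\pi=t_q/k_q$. Draw independent $\zeta_j\sim\text{Bernoulli}(\pi)$ for $j\in S_q$, and put
> $$K_j^-=K\Big(\frac{\rho(x,z(j))}h+\alpha\Big),\qquad W_j=K_j^-+\frac{\zeta_j}{\pi}\big(K_j(x)-K_j^-\big).$$
> Return $\sum_jW_jg_j\big/\sum_jW_j$.

If step 1 returns, the range of $x$ is empty. Otherwise $B(x,h)\subset B(q,4h)\subset B(x,7h)$. Hence $F=F^\circ$ except in step 3.

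In step 3, the sums involving $K_j^-$ are Netting sums over at most $C\alpha^{-d}\le Ct_q$ centers. The indices with $\zeta_j=1$ are generated by geometric skips. The step therefore takes expected time at most $Ct_q$.

## 5. Final Remarks and Open Directions

Retaining the minimax rate of kernel regression takes logarithmic time. Retaining its risk on every distribution takes time $T_*$, and retaining the classification risk can take linear time.

The results have limits:

- For $d<3\gamma$, Theorem 3 can be applied with $d$ replaced by $3\gamma$, so any $L\gg\sqrt n$ suffices. We have not determined the optimal exponent there. For the triangular kernel this concerns only $d<3$.
- The constants are exponential in $d$, and Algorithm 1 solves an $n\times n$ linear system. We have not tested the procedure experimentally.
- The hard instances are abstract metrics that depend on $n$. Faster prediction may be possible with Euclidean coordinates, or with access to auxiliary points of the space as in Arya et al. (2026).

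## Appendix A. Risk Analysis

We treat the query as one of $N=n+1$ i.i.d. points. Each point $i$ serves in turn as the query, with the others as training data. Averaging over $i$ does not change the expected risk or time. Until the last step, we condition on all $N$ inputs.

From now on, $D_j,p_j,G,V,A,M,g$ denote the objects of Section 4.1 built from all $N$ points. A superscript $(i)$ denotes the same objects built without point $i$, padded with zeros in coordinate $i$. In particular, $G_i$ is the vanilla prediction for query $i$. Write

$$\rho_{ij}=\rho(X_i,X_j),\quad f_i=f(X_i),\quad \xi=Y-f,\quad u=G-f,\quad b_i=\langle p_i,f\rangle-f_i.$$

Let $\varphi_i=\varphi(D_i)$ and $H=\{i:D_i>L\}$. Finally, let $\mathcal R=\mathbb E\|u\|^2$. The average of $\mathcal R/N$ over the inputs is $R_n$, and

$$\mathcal R\ge\|b\|^2+\sigma_0^2V,\qquad \|p_i\|^2\le1/D_i\ \text{ if }D_i>0.\tag{6}$$

Let $s_i$ and $k_i$ count the points within $h/32$ and $7h$ of $X_i$, respectively, including $i$ itself.

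**Lemma 7 (Covering)** *For every $j$,*

$$\sum_{i:\rho_{ij}\le7h}\frac1{s_i}\le C,\qquad\sum_{i:\rho_{ij}\le7h}\frac1{\max(1,D_i)}\le C,\qquad\sum_ip_{ij}\le C.$$

**Proof** Partition $B(X_j,7h)$ into $C$ sets of diameter at most $h/32$. Each contributes at most 1 to the first sum. The second bound follows from $D_i\ge K(1/2)(s_i-1)$. For the third, $p_{ij}\le\mathbb 1\{\rho_{ij}\le h\}/\max(1,D_i)$ if $D_i>0$, and $p_{ij}\le1/n$ otherwise. ■

### A.1 The Effect of Relabeling

**Lemma 8 (Removing the query)** *For every $i$ we have $cV\le V^{(i)}\le CV$. Moreover,*

$$\sum_{i\in H}\sum_jp_{ij}\,\mathbb E\big(g_j^{(i)}-g_j\big)^2\le CL^{-1/3}\mathcal R.\tag{7}$$

**Proof** Let $e_i$ be the $i$th basis vector. For $j\ne i$,

$$p_j=p_{ji}e_i+(1-p_{ji})\,p_j^{(i)}.\tag{8}$$

This also holds when either range is empty. Thus $\|p_j\|^2=p_{ji}^2+(1-p_{ji})^2\|p_j^{(i)}\|^2$. By Lemma 7, $V\le V^{(i)}+C$. Also, at most $C$ indices $j$ have $p_{ji}>1/2$, so $V^{(i)}\le4V+C$. Both $V$ and $V^{(i)}$ are at least 1, which proves the first claim.

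*The change in $G$.* Let $v^{(i)}$ have entries $G_j^{(i)}-G_j$ for $j\ne i$, and 0 at $i$. By (8), $v_j^{(i)}=p_{ji}(G_j^{(i)}-Y_i)$. Hence

$$\sum_i\mathbb E\|v^{(i)}\|^2\le C\sum_{i,j}p_{ji}^2=CV.\tag{9}$$

*The change in $A$.* Fix $i\in H$ and let $E_i=A-A^{(i)}$. The term with index $i$ has Frobenius norm at most $\|p_i\|^2$. A term with index $j\ne i$ changes only if $j\in H$ and $\rho_{ij}\le h$. In that case $p_{ji}\le1/D_j\le1/2$, so (8) gives

$$\|p_j^{(i)}\|\le2\|p_j\|,\qquad\|p_j-p_j^{(i)}\|\le2/D_j.$$

Also $|\varphi_j-\varphi_j^{(i)}|\le3/D_j$, because this difference is at most $1/L$ and vanishes for $D_j\ge3L$. So the $j$th term changes by at most $9\|p_j\|/D_j$ in Frobenius norm. Cauchy–Schwarz, Lemma 7 and (6) now give

$$\|E_i\|_F^2\le C\sum_{j\in H:\,\rho_{ij}\le h}\frac{\|p_j\|^2}{D_j},$$

where the sum includes $j=i$. Applying (6) and Lemma 7 again,

$$\|E_i\|_F^2\le\frac CL,\qquad\sum_{i\in H}\frac{\|E_i\|_F^2}{D_i}\le\frac{CV}L.\tag{10}$$

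The nonzero rows and columns of $E_i$ belong to points within $2h$ of $X_i$.

*The change in $g$.* Outside coordinate $i$,

$$g^{(i)}-g=(M^{(i)}-M)(\xi-u)+(I-M^{(i)})v^{(i)},\tag{11}$$

and $M-M^{(i)}=\lambda(A^{(i)}+\lambda I)^{-1}E_i(A+\lambda I)^{-1}$. Put $y=(A+\lambda I)^{-1}u$, so that $\|y\|\le\|u\|/\lambda$. Then

$$\mathbb E\|(M-M^{(i)})\xi\|^2\le\frac{\sigma_1^2\|E_i\|_F^2}{\lambda^2},\qquad\|(M-M^{(i)})u\|^2\le\frac CL\sum_{j:\rho_{ij}\le2h}y_j^2.$$

Divide both bounds by $D_i$ and sum over $i\in H$. By (10), Lemma 7 and (6), each total has expectation at most $C\mathcal R/(\lambda^2L)$. By (9) and $\|I-M^{(i)}\|\le1$, the last term of (11) contributes at most $CV/L$.

Since $p_{ii}=0$, $p_{ij}\le1/D_i$ and $\lambda^2L=L^{1/3}$, this proves (7). ■

Let $F_i^\circ$ and $F_i$ be the two predictions at $X_i$ when point $i$ is the query.

**Lemma 9 (Relabeling)**

$$\sum_i\mathbb E(F_i^\circ-f_i)^2\le(1+CL^{-1/6})\mathcal R,\qquad\sum_{i\in H}\sum_jp_{ij}\,\mathbb E\big(g_j^{(i)}-f_j\big)^2\le CL^{1/3}\mathcal R.$$

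**Proof** We have $g-f=M\xi+(I-M)u$, so

$$\langle p_i,g^{(i)}\rangle-f_i=\big(b_i+\langle p_i,M\xi\rangle\big)+\langle p_i,(I-M)u\rangle+\langle p_i,g^{(i)}-g\rangle.$$

We bound the three terms in the seminorm given by $\|z\|_\varphi^2=\sum_i\varphi_i\mathbb Ez_i^2$.

- Since $MAM\preceq A$, the first has squared seminorm at most $\sum_i\varphi_ib_i^2+\mathbb E\,\xi^\top A\xi=\|u\|_\varphi^2$.
- Since $(I-M)A(I-M)\preceq\lambda I$, the second has squared seminorm at most $\lambda\mathcal R$.
- By Jensen's inequality and (7), the third has squared seminorm at most $CL^{-1/3}\mathcal R$.

By convexity of the square,

$$\sum_i\mathbb E(F_i^\circ-f_i)^2\le\sum_i(1-\varphi_i)\mathbb Eu_i^2+\Big(\|u\|_\varphi+CL^{-1/6}\sqrt{\mathcal R}\Big)^2\le(1+CL^{-1/6})\mathcal R.$$

For the second claim, $\operatorname{tr}M^2\le\operatorname{tr}A/\lambda\le V/\lambda$, so $\mathbb E\|g-f\|^2\le C\mathcal R/\lambda$. Combine this with $\sum_ip_{ij}\le C$ and (7). ■

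### A.2 The Effect of Sampling

Consider a query $x$ that reaches step 3. Write $m=m_q$, $D=D(x)$, $K_j=K_j(x)$ and $\chi=\alpha^\gamma/\pi$.

The argument of $K$ in $K_j^-$ exceeds $\rho(x,X_j)/h$ by an amount in $[0,2\alpha]$. For the $m$ points within $h/4$ of $q$, that argument is at most $1/2$. Consequently,

$$0\le K_j^-\le K_j,\qquad\min\Big(D,\sum_jW_j\Big)\ge K(1/2)\,m\ge2L.\tag{12}$$

In particular, $F^\circ(x)=\bar g(x)$. Now let the query be point $i$. Since $\alpha^\gamma\le t_q^{-\beta}\le1$, the two terms in the definition of $t_q$ give

$$\chi\le\frac mL,\qquad\chi\le\frac{k_q}{t_q^{1+\beta}}\le\Big(\frac mL\Big)^{1+\beta}\Big(\frac{V^{(i)}}n\Big)^\beta.\tag{13}$$

**Lemma 10 (Sampling error at $x$)** *For any fixed labels $g_j$, let $\Gamma_g=\sum_jK_j(g_j-\bar g(x))^2/D$. Then*

$$\mathbb E_\zeta\big(F(x)-\bar g(x)\big)^2\le C\chi\,\Gamma_g/D.$$

**Proof** Write $\bar g=\bar g(x)$. By (1),

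$$\frac{(K_j-K_j^-)^2}{\pi}\le\frac{4K_j}{\pi}\Big(\sqrt{K_j}-\sqrt{K_j^-}\Big)^2\le C\chi K_j.\tag{14}$$

So $\sum_jW_j(g_j-\bar g)$ has mean zero and variance at most $C\chi D\Gamma_g$. This gives the required bound outside the event $\mathcal B=\{\sum_jW_j<D/2\}$.

Independent nonnegative variables $Z_j$ satisfy $\mathbb P(\sum Z_j\le\mathbb E\sum Z_j-t)\le\exp\big(-t^2/(2\sum\mathbb EZ_j^2)\big)$ (Maurer, 2003). Taking $Z_j=W_j-K_j^-$ and using (14),

$$\mathbb P(\mathcal B)\le e^{-cD/\chi}\le C(\chi/D)^2.$$

By Jensen's inequality and (12), $(F(x)-\bar g)^2\le(C/m)\sum_jW_j(g_j-\bar g)^2$. The right side is increasing in $\zeta$, while $\mathbb 1_{\mathcal B}$ is decreasing. Such functions of independent bits are nonpositively correlated (Harris, 1960). Therefore

$$\mathbb E_\zeta\big[(F(x)-\bar g)^2\,\mathbb 1_{\mathcal B}\big]\le\frac{CD\Gamma_g}m\cdot\frac{\chi^2}{D^2}\le\frac{C\chi\Gamma_g}D,$$

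where the last step uses $\chi\le m$. ■

### A.3 Integrated Risk

Let $\Gamma_i=\sum_jp_{ij}(f_j-f_i)^2\le4$ and $D_{\max}=\max_iD_i$.

**Lemma 11 (Bias controls local variation)** $\ \sum_iD_i\Gamma_i\le2D_{\max}\sqrt{N\mathcal R}$.

**Proof** The matrix $(D_ip_{ij})$ is symmetric. Therefore

$$\sum_iD_i\Gamma_i=2\sum_{i,j}D_ip_{ij}f_i(f_i-f_j)=-2\sum_iD_if_ib_i.$$

Now use $|f_i|\le1$, Cauchy–Schwarz and (6). ■

**Proof [Theorem 3, item 1]** Let $H'\subset H$ be the set of queries that reach step 3, and let $m_i,\chi_i$ be their values of $m,\chi$. None of these depends on the labels. For $i\in H'$,

$$\Gamma_{g^{(i)}}\le2\Gamma_i+2\sum_jp_{ij}\big(g_j^{(i)}-f_j\big)^2,$$

and $\chi_i/D_i\le C/L$ by (12) and (13). Lemmas 9 and 10 thus give

$$\sum_i\mathbb E(F_i-F_i^\circ)^2\le CL^{-2/3}\mathcal R+C\sum_{i\in H'}\frac{\chi_i\Gamma_i}{D_i}.\tag{15}$$

Put $\tau=(1+\beta)/2$. For $i\in H'$ we have $m_i\le CD_i$ and $m_i/D_i^2\le C\|p_i\|^2$. Hence

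$$\frac{m_i^{1+\beta}\Gamma_i}{D_i}=\Big(\frac{m_i}{D_i^2}\Big)^{1-\tau}(D_i\Gamma_i)^\tau\Big(\frac{m_i}{D_i}\Big)^{\beta+\tau}\Gamma_i^{1-\tau}\le C\|p_i\|^{2(1-\tau)}(D_i\Gamma_i)^\tau.$$

Apply (13), Lemma 8 and Hölder's inequality, noting that $\beta+1-\tau=\tau$. With $r=\mathcal R/N$,

$$\frac1N\sum_{i\in H'}\frac{\chi_i\Gamma_i}{D_i}\le\frac C{L^{2\tau}}\Big(\frac VN\Big)^\tau\Big(\frac1N\sum_iD_i\Gamma_i\Big)^\tau\le C\Big(\frac{D_{\max}\,r^{3/2}}{L^2}\Big)^\tau.\tag{16}$$

The last step uses (6) and Lemma 11.

Now average over the inputs. By a Chernoff bound, $\mathbb P(D_{\max}>6\nu)\le Nn^{-6}$. We always have $r\le C$ and $D_{\max}\le n$, so by (2) this event contributes at most $CL^{-2\tau}R_n^{3\tau/2}$ to the expectation of (16). On its complement we use Jensen's inequality, which applies because $\beta\le1/3$ means $3\tau/2\le1$. Altogether,

$$\mathbb E\big(F(X)-F^\circ(X)\big)^2\le CL^{-2/3}R_n+C\big(\nu R_n^{3/2}/L^2\big)^\tau.$$

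Lemma 9 and the triangle inequality in $L^2$ give (3). Finally, $\nu\le2n$ and (2) give

$$\nu^\tau R_n^{3\tau/2-1}\le Cn^{1-\tau/2}=CT_*^{1+\beta},$$

which proves (4). ■

## Appendix B. Time Complexity Bounds

**Proof [Theorem 3, item 2]** The centers of $Q$ are more than $h/32$ apart, so each training point lies in at most $C$ of the sets $S_q$. There are $O(\log n)$ values of $\alpha$, which gives the storage bound.

The search costs at most $C\log n$ by Lemma 6. It remains to show that the rest of the expected work, summed over the $N$ choices of query, is at most $CLN$. For query $i$, this work is always at most $Ck_i$. Lemma 7 gives

$$\sum_ik_i/s_i\le CN.\tag{17}$$

If $s_i\ge2$, some center lies within $h/16$ of $X_i$, so $\rho(X_i,q)\le h/8$. Whenever $\rho(X_i,q)\le h/8$, we have $m_q\ge\max(1,s_i-1)\ge s_i/2$.

So a query meeting one of the first two conditions of step 2 has $s_i\le CL$, and it costs at most $CLk_i/s_i$. Any other query that passes step 1 costs at most

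$$C\min(k_q,t_q)\le CL\Big(\frac{k_i}{s_i}+\frac{k_i^a}{s_i}\Big(\frac nV\Big)^{1-a}\Big),\tag{18}$$

by Lemma 8. In view of (17), only the last term needs attention.

Partition the $N$ points into the cells of an $(h/64)$-net. Call two cells adjacent if they contain points within $7h$ of each other. Each cell is adjacent to at most $C$ cells, itself included. For a cell $P$, let $n_P$ be its size and $n_P^+$ the total size of its adjacent cells. For $i\in P$ we have $s_i\ge n_P$ and $k_i\le n_P^+$.

If all cells adjacent to $P$ are singletons, its queries cost at most $C$ each. For the other cells, charge $\sum_{i\in P}k_i^a/s_i\le(n_P^+)^a$ to a largest adjacent cell. The total charge is at most $C\sum_{P:n_P\ge2}n_P^a$.

If $n_P\ge2$, every $i\in P$ has $D_i>0$ and hence $\|p_i\|^2\ge1/n_P^+$. Thus $\sum_{P:n_P\ge2}n_P/n_P^+\le V$. Since $a\ge1/2$, Hölder's inequality gives

$$\sum_{P:n_P\ge2}n_P^a\le\sum_{P:n_P\ge2}\Big(\frac{n_P}{n_P^+}\Big)^{1-a}(n_P^+)^a\le V^{1-a}(CN)^a.$$

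The last term of (18) therefore sums to at most $CLN$ over these queries. ■

## Appendix C. Lower Bounds

### C.1 A Random Instance

The construction has positive integer parameters $t,J,\ell$. Put

$$U=\{1,\dots,2^d\}^t,\qquad\delta=2^{-t-2}=\tfrac14|U|^{-1/d},\qquad\kappa=K(1-\delta),\qquad w=\kappa/\ell.$$

We require

$$w\le1/2,\qquad|U|\ge\max(J\ell,\,2nw).\tag{19}$$

**The metric.** Two words of $U$ that first differ in position $i$ are at distance $2^{-1-i}$. This is an ultrametric whose nonzero distances lie in $[2\delta,1/4]$.

Let $U_+$ and $U_-$ be two further copies of a subset of $U$ with $J\ell$ points. All distances between $U_+$ and $U_-$ equal $3/2$. Split $U_+\cup U_-$ into $J$ *blocks*, each with $\ell$ points from each copy.

Independently for each $u\in U$ and each block, choose a uniform point of the block and call it a *link* of $u$. For $y\in U_\pm$, set $\rho(u,y)=1-\delta$ if $y$ is a link of $u$, and $\rho(u,y)=1+\delta$ otherwise.

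This is a metric. If exactly two vertices of a triangle share a cluster, its two long sides differ by at most $2\delta$. If all three clusters are represented, the sides lie in $[7/8,3/2]$.

The doubling dimension is at most $d$. For $r\ge1/2$, three balls of radius $r/2$ cover the space. A smaller ball consists of the words in one cluster with a given prefix, and fixing one more letter splits it into at most $2^d$ balls of half the radius.

**The distribution.** Spread mass $w$ uniformly on $U$, and mass $(1-w)/2$ uniformly on each of $U_\pm$. Let $f=\pm1/2$ on $U_\pm$. For $u\in U$, let $\epsilon_j(u)=\pm1$ indicate the cluster containing its link in block $j$, and set

$$f(u)=\frac\theta J\sum_{j=1}^J\epsilon_j(u),\qquad\theta=\frac{1-w}{2(1-w+2\bar K)}\in\Big[\frac1{10},\frac12\Big].$$

Here $\bar K=|U|^{-1}\sum_{v\in U}K(\rho(u,v))$, which does not depend on $u$. The labels are $\pm1$ with mean $f$. Below, expectations include the choice of links.

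**Lemma 12 (The vanilla estimate is accurate)** *We have $\mathbb E(f_n(x)-f(x))^2\le C/(nw)$ for $x\in U$, and $\mathbb ER_n\le C(1/n+w^4)$.*

**Proof** Fix the links, and define

$$\bar D(x)=\int K(\rho(x,y))\,d\mu(y),\qquad e(x)=\int K(\rho(x,y))\big(f(y)-f(x)\big)\,d\mu(y).$$

By Chebyshev's inequality, $\mathbb P(D(x)<n\bar D/2)\le4/(n\bar D)$. The sum $\sum_jK_j(x)(Y_j-f(x))$ has second moment at most $n^2e^2+4n\bar D$. So the mean squared error at $x$ is at most

$$C\big(e^2/\bar D^2+1/(n\bar D)\big).$$

For $u\in U$ we have $\bar D(u)=w\big(\bar K+(1-w)/2\big)\ge w/4$. By the choice of $\theta$, the links contribute exactly $f(u)\bar D(u)$ to $\int Kf\,d\mu$. Therefore

$$e(u)=\frac w{|U|}\sum_{v\in U}K(\rho(u,v))f(v).$$

The values $f(v)$ are independent and centered, so $\mathbb Ee(u)^2\le w^2/|U|$. The first claim follows from (19).

For $y\in U_\pm$ we have $\bar D(y)\ge K(1/2)/4$. Also, $|e(y)|$ is at most $\kappa w$ times the fraction of $U$ linked to $y$. Each point of $U$ is linked to $y$ independently with probability $1/(2\ell)$, so

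$$\mathbb Ee(y)^2\le w^4+w^3/|U|\le w^4+1/n.$$

Integrating over $x$ gives the second claim. ■

Let $\mathcal E$ be the event that the query lies in $U$ and differs from every training input. It is independent of the links, and $\mathbb P(\mathcal E)\ge w/2$ by (19).

**Lemma 13 (Few evaluations leave $f$ uncertain)** *If the expected number of distance evaluations given $\mathcal E$ is at most $J\ell/6$, then $\mathbb ER(F)\ge cw/J$.*

**Proof** Condition on $\mathcal E$, the query $u$, the training data, the predictor's randomness, and the links of all other points of $U$. The links of $u$ remain independent and uniform. An evaluation against a point of $U$ says nothing about them. An evaluation against $y\in U_\pm$ reveals only whether $y$ is a link.

Call a block *open* while its link has not been found and fewer than $\ell/2$ of its points have been tested. A test in an open block finds the link with probability at most $1/\ell$. Closing a block in the other way takes at least $\ell/2$ tests. Averaging over the conditioning within $\mathcal E$, the expected number of closed blocks is thus at most $(3/\ell)(J\ell/6)=J/2$.

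Given all the answers, the links are independent, and each unfound link is uniform on the untested points of its block. In an open block each sign has probability at least $1/3$, so its variance is at least $8/9$. Hence

$$\mathbb E\big[(F(X)-f(X))^2\mid\mathcal E\big]\ge\frac{\theta^2}{J^2}\cdot\frac89\cdot\frac J2.$$

Multiply by $\mathbb P(\mathcal E)$. ■

### C.2 Regression

**Proof [Theorem 4]** Let $C_1\ge2$ be a constant, and take the smallest $t$ with $|U|\ge C_1n^{1/4}\max(T,\sqrt n)$. Since $\max(T,\sqrt n)\le T_*$, we have $|U|\le2^dC_1n^{1/(1+\beta)}$. By (1) and $\beta\le1/3$,

$$\kappa\ge c|U|^{-\beta}\ge cC_1^{-\beta}n^{-1/4},$$

with $c$ independent of $C_1$. Choose $\ell=\lceil\kappa n^{1/4}\rceil$ and $J=\lceil24T/\kappa\rceil$. Then

$$cC_1^{-\beta}n^{-1/4}\le w\le n^{-1/4},\qquad24T/w\le J\ell\le25T/w.$$

As $\beta<1$, condition (19) holds for a large enough $C_1$ and $n\ge16$. Fix such a $C_1$.

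Suppose $F$ makes at most $2T$ evaluations on average over the random instance. Given $\mathcal E$, it then makes at most $4T/w\le J\ell/6$ on average. The same bound holds under the hypothesis of item 1. Lemmas 12 and 13 give

$$\frac{\mathbb ER(F)}{\mathbb ER_n}\ge\frac{c\,nw}J\ge\frac{c\,n^{3/4}|U|^{-\beta}}T\ge\frac{c\,n^{(3-\beta)/4}}{T\max(T,\sqrt n)^\beta}.$$

Some choice of links therefore satisfies (5).

For item 2, note that $f$ is 1-Lipschitz whenever $\max_U|f|\le\delta$. If $d\ge4$ and $T\ge n^{2/5}$, then

$$J\delta^2\ge cT|U|^{-1/2}\ge cn^{1/40}.$$

By Hoeffding's inequality, $\max_U|f|>\delta$ has probability at most $2|U|e^{-J\delta^2/2}=o(n^{-2})$.

We may assume that $F$ takes values in $[-1,1]$ and never makes more than $n$ evaluations. The exceptional instances then add $o(1)$ to its average cost, which stays below $2T$. They add $o(n^{-2})$ to its average risk, which is negligible against $w/J\ge c/n$. The averaging argument therefore yields a Lipschitz instance. ■

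### C.3 Classification

**Proof [Theorem 5]** Here $\kappa=1$. Take $\ell=8$, so that $w=1/8$. Take $J=\lceil64T\rceil$, and take $t$ large enough for (19).

*The vanilla classifier.* At a point of $U_\pm$, its own cluster contributes $\pm7/32$ to $\int Kf\,d\mu$, while $U$ contributes at most $1/16$ in absolute value. By Chebyshev's inequality, the sign is wrong there with probability at most $C/n$.

At $u\in U$, a wrong sign implies $|f_n(u)-f(u)|\ge|f(u)|$. A sum of $J$ fair signs takes each value with probability at most $C/\sqrt J$. Hence $\mathbb P(0<|f(u)|\le\eta)\le C\eta\sqrt J$ for every $\eta>0$. By Lemma 12, the expected excess risk at $u$ is at most $C\eta^2\sqrt J+C/(n\eta)$. Choosing $\eta=(n\sqrt J)^{-1/3}$ gives

$$\mathbb ER_{0,1}(\operatorname{sign}f_n)\le Cn^{-2/3}J^{1/6}.$$

*The fast classifier.* Condition on $\mathcal E$, and reveal the link of a block as soon as any of its points is tested. The expected number of revealed blocks is at most $2T/w\le J/4$. The sum of the revealed signs is a stopped martingale, so its second moment is also at most $J/4$.

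By Markov's inequality, with probability at least $1/4$, at most $J/2$ blocks are revealed and their signs sum to at most $\sqrt J$ in absolute value. The remaining signs are independent and fair. Since $J\ge64$, their sum exceeds $2\sqrt J$ with probability at least $c$, and falls below $-2\sqrt J$ with the same probability.

So with probability at least $c$, the prediction is wrong and $|f(X)|\ge\theta/\sqrt J$. This gives $\mathbb ER_{0,1}(F)\ge c/\sqrt J$.

The ratio of the two expectations is at least $c(n/J)^{2/3}$. After decreasing $c$, some choice of links satisfies the claim. ■
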